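# The Largest Possible Complexity of Normalized ML Models with Bounded Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the normalizer $C_n$ of the normalized maximum likelihood (*NML*) distribution can grow for iid models with $k$ parameters in a compact set. The densities are positive and continuously differentiable in the parameters, and the score has a bounded moment of order $p\ge2$. The densities are also Hölder smooth of order $a\in(0,2]$ in the parameters, with an integrable Hölder constant. For all $k$, $p$ and $a$ we find the largest possible coefficient of $\ln n$ in $\ln C_n$. For Lipschitz densities with bounded Fisher information it equals $1/2,\ 1,\ 7/4,\ 22/9$ for $k=1,2,3,4$, and it grows like $k\ln 2$.

The coefficient exceeds $k/2$ exactly when $p<k-a(k-2)/2$. Above this threshold the usual Fisher information formula holds to within $o(1)$ for identifiable classes with continuous nonsingular information. If $p<k$ and the Hölder condition is weakened to $C_1<\infty$, no bound better than $\ln C_n=o(n)$ holds. Our examples show that for $k\ge3$ asymptotic normality of the estimates and two-sided bounds on the Fisher information do not imply that the *NML* code is strongly optimal, nor that $C_n$ counts the distinguishable models.

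**Index Terms** - *MDL*-principle, minmax regret, Fisher information, stochastic complexity, distinguishable models

## 1 Introduction

The subject of this paper is the size of the normalizer

$$C_n=\int\sup_{\theta\in\Omega}f(x^n;\theta)\,dx^n \tag{1}$$

of the *NML* distribution, whose logarithm is the minmax regret of the model class, [11]. It is commonly evaluated by the formula

$$\ln C_n=\frac k2\ln\frac n{2\pi}+\ln\int_\Omega\sqrt{|I(\theta)|}\,d\theta+o(1), \tag{2}$$

where $I(\theta)$ is the Fisher information matrix. In [10] Rissanen proves a strong optimality theorem: no code can improve on $\ln C_n$ by a constant factor, except when the maximum likelihood (ML) estimate lies in a set of vanishing volume. He remarks that its hypotheses follow from a central limit theorem for the estimate together with upper and lower bounds on $I(\theta)$. He then uses (2) to interpret $C_n$ as the number of distinguishable models, and $\ln C_n$ as the useful information in the data.

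We ask how far these conclusions extend. The Fisher information and the central limit theorem describe probable data, whereas (1) also collects contributions from data that are improbable under every model. We find exactly how large the contributions can make the leading term. For instance, suppose that $I(\theta)$ is bounded and $\sup_\theta|\nabla_\theta f(x;\theta)|$ is integrable. Then for $k\ge2$

$$\ln C_n\le\Big[\frac k2+\sum_{i\ge1}\Big(1-\frac12\Big(\frac k{k-1}\Big)^i\Big)_+\Big]\ln n+O(\ln\ln n), \tag{3}$$

and equality holds for a class with constant Fisher information and asymptotically normal ML estimates.

Formula (2) was proved in [9] under conditions which include a bound on the observed information, uniform over the data. Our examples do not satisfy that condition. The multinomial class is treated in [14], and higher order terms for exponential families are given in [5]. Takeuchi and Barron, [12], cover general smooth families under conditions on the second derivatives of the log likelihood. Our Theorem 2 needs no second derivatives.

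General upper bounds have been obtained by covering arguments, [3]. The result closest to (3) is that of Wu, Heidari, Grama and Szpankowski, [13], for binary prediction with covariates. They find the worst coefficient to be $k$ for Lipschitz classes, with no condition on the Fisher information, and $k/2$ when the Hessian of the log likelihood is bounded. Classes with finite redundancy and infinite regret appear in [2]. We know of no earlier determination of the coefficient under moment conditions on the score.

Several tools are borrowed. The use of $f^{1/p}$ with $p>k$ is due to Ibragimov and Has'minskii, [6]. Truncation along a chain of approximations is familiar from bracketing arguments, [8]. Taking the best of the union bounds at the levels of a tree is the method used for Derrida's generalized random energy model, [4]. Nested periodic measurements like those in Section 3 have been studied as neural codes, [7].

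## 2 Two Upper Bounds

Let $f_\theta(x)=f(x;\theta)$ be probability densities with respect to a $\sigma$-finite measure $dx$, extended to sequences by independence, where $\theta$ ranges over an open convex set $U\subset R^k$. We assume that $f(x;\theta)$ is positive and continuously differentiable in $\theta$ for each $x$. The model class is given by a compact set $\Omega\subset U$ of positive volume, whose boundary has volume zero. We write $C_n(B)$ for the integral (1) with a set $B$ in place of $\Omega$. All gradients refer to $\theta$. Consider the following conditions, with $p\ge2$ and $0<a\le2$.

**(A)** $\sup_{\theta\in U}E_\theta|\nabla\ln f(X;\theta)|^p<\infty$.

**(B)** There is an integrable function $H(x)$ such that for all $\theta,\theta'\in U$

$$|f_\theta-f_{\theta'}|\le H|\theta-\theta'|^a\quad\text{if }a\le1,\qquad |\nabla f_\theta-\nabla f_{\theta'}|\le H|\theta-\theta'|^{a-1}\quad\text{if }a>1.$$

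For $p=2$ condition (A) says that the Fisher information is bounded. For $a=1$ condition (B) is the usual one for differentiating under the integral sign.

Put $\kappa=k/2$ if $p>k$, and otherwise

$$\kappa=\frac k2+\sum_{i\ge1}\Big(1-\frac a2\lambda^i\Big)_+,\qquad \lambda=\frac k{k-p+a}. \tag{4}$$

Then $\kappa>k/2$ exactly when

$$p<p^*=k-\frac a2(k-2). \tag{5}$$

**Theorem 1** *Under (A) and (B),* $\ \ln C_n\le\kappa\ln n+O(\ln\ln n)$.

**Example:** For $p=2$, $a=1$ and $k\ge2$ this is (3). Summing the geometric series gives $\kappa=J+k(1-\lambda^J/2)$, where $J=\lfloor\ln2/\ln\lambda\rfloor$. Hence $J\le\kappa<J+1$, and $\kappa=k\ln2+O(1)$.

We prepare the proof by bounding each density by a regular part and a sum of narrow peaks. The letter $c$ denotes positive constants which may depend on the class, but not on $n$ or on the numbers $\sigma$ and $\delta$ below. We take $n$ to be large.

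Integrating $\nabla f_\theta^{1/s}$ along a segment, we get from (A) and Minkowski's inequality

$$\|f_\theta^{1/s}-f_{\theta'}^{1/s}\|_s\le c|\theta-\theta'|,\qquad s=2,\ p. \tag{6}$$

Let $0<\sigma\le1$. Where $f_{\theta'}\ge(1+\sigma)f_\theta$, we have $f_{\theta'}^{1/p}-f_\theta^{1/p}\ge\sigma f_{\theta'}^{1/p}/c$. Therefore

$$P_{\theta'}\{f_{\theta'}\ge(1+\sigma)f_\theta\}\le c\,(|\theta-\theta'|/\sigma)^p. \tag{7}$$

Further, if $\theta+v$ and $\theta-v/\sigma$ lie in $U$, then (B) implies

$$f_{\theta+v}\le(1+\sigma)f_\theta+2H|v|^a/\sigma. \tag{8}$$

This is immediate for $a\le1$. For $a>1$ combine $f_{\theta+v}\le f_\theta+v\cdot\nabla f_\theta+H|v|^a$ with

$$0\le \sigma f_{\theta-v/\sigma}\le \sigma f_\theta-v\cdot\nabla f_\theta+H|v|^a\sigma^{1-a}.$$

Fix $0<\delta\le1$, and let $0<\rho_0\le\delta/\sqrt n$. Put $\rho_j=2^{-j}\rho_0$ and $N=\lceil(4/a)\log_2n\rceil$. Let $\theta_j$ denote $\theta$ rounded down to the lattice $\rho_jZ^k$. A *cell* is a cube on which $\theta_0$ is constant and which meets $\Omega$. There are at most $c\rho_0^{-k}$ cells. In each of them $\theta_j$ takes $2^{kj}$ values, and it determines $\theta_0,\dots,\theta_{j-1}$. Let $\Gamma$ be the set of points of $\rho_NZ^k$ in the cells.

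Inequality (8) with $\sigma=n^{-2}$ gives $f_\theta\le(1+n^{-2})(f_{\theta_N}+cn^{-2}H)$. Expand the product of $n$ such bounds. Since $C_n(\Gamma)$ is nondecreasing in $n$, we obtain

$$C_n\le(1+n^{-2})^n\sum_{m=0}^n\binom nm(cn^{-2})^mC_{n-m}(\Gamma)\le(1+c/n)\,C_n(\Gamma). \tag{9}$$

From now on let $\theta\in\Gamma$, $\sigma=N^{-5}$ and $\tau=(1+\sigma)^N-1$, so that $\sigma\le\tau\le2N^{-4}$. Let $u_\theta$ be the function $f_\theta/f_{\theta_0}-1$ clipped to the interval $[-\tau,\tau]$, and define

$$g_\theta=f_{\theta_0}(1+u_\theta),\qquad d_{j,\theta}=2\big(f_{\theta_j}-(1+\sigma)f_{\theta_{j-1}}\big)_+ .$$

Then

$$f_\theta\le g_\theta+\sum_{j=1}^Nd_{j,\theta}. \tag{10}$$

Indeed, $f_\theta\le g_\theta$ unless $u_\theta=\tau$, and in that case we iterate $f_{\theta_j}\le(1+\sigma)f_{\theta_{j-1}}+d_{j,\theta}/2$. By (7) and (8) there is a number $b=cN^{5p}\ge1$ such that

$$\int d_{j,\theta}\,dx\le b\rho_j^p,\qquad \int\max_{\theta\in\Gamma}d_{j,\theta}\,dx\le b\rho_j^a,\qquad E_{\theta_0}u_\theta\le b\rho_0^p. \tag{11}$$

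For the last inequality, note that $f_\theta/f_{\theta_0}-1$ has mean zero. Clipping raises it by at most one, and only where $f_{\theta_0}\ge(1+\tau)f_\theta$.

**Lemma 1** *For all large $n$, every $n'\le n$, and every cell $Q$ with corner $\theta_0$,*

$$\max_{\theta\in Q\cap\Gamma}\prod_{i=1}^{n'}g_\theta(x_i)\le f(x^{n'};\theta_0)\exp\big(S(x^{n'})+nb\rho_0^p\big),$$

*where $S\ge0$ and $E_{\theta_0}e^{S/\delta}\le c$.*

**Proof:** All means are taken under $\theta_0$. Put $S_\theta=\sum_{i\le n'}(u_\theta(x_i)-Eu_\theta)$ and $S=\max_{Q\cap\Gamma}S_\theta$. The displayed inequality follows from $1+u\le e^u$ and (11). Since $S_{\theta_0}=0$, we have $0\le S\le\sum_{j=1}^NM_j$, where $M_j=\max_\theta(S_{\theta_j}-S_{\theta_{j-1}})$ is a maximum of $2^{kj}$ sums.

The variable $u_\theta$ is a function of $\sqrt{f_\theta/f_{\theta_0}}$ with Lipschitz constant at most 3. Hence (6) gives $E(u_{\theta_j}-u_{\theta_{j-1}})^2\le c\rho_j^2$. Let $\gamma_1,\dots,\gamma_N$ be proportional to $j^{-3}$, with sum one. The independent centered terms of $(S_{\theta_j}-S_{\theta_{j-1}})/(\delta\gamma_j)$ are bounded by $8\tau N^3/\delta\le1$, and their variances add up to at most $c4^{-j}/\gamma_j^2$. A centered variable with $|Z|\le1$ satisfies $Ee^Z\le e^{EZ^2}$. Hölder's inequality now gives

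$$\ln Ee^{S/\delta}\le\sum_j\gamma_j\ln Ee^{M_j/(\delta\gamma_j)}\le\sum_j\big(\gamma_jkj\ln2+c4^{-j}/\gamma_j\big)\le c .$$

This proves the lemma. The next one is the source of the expression (4).

**Lemma 2** *Let $t_0=1/2$ and $t_1,\dots,t_m\ge1/2$. For $0\le l\le m$ put*

$$B_l=kt_l+\sum_{i=1}^l(1-pt_i)+\sum_{i=l+1}^m(1-at_i).$$

*Then $\min_lB_l\le\kappa$.*

**Proof:** Every term $1-pt_i$ is nonpositive. If $m=0$ or $a=2$, then $B_0\le k/2$. If $p\ge k$ and $m\ge1$, then $B_m\le1+(k-p)t_m\le k/2$. So assume $a<2\le p<k$. Then $\lambda>1$, and we let $L\ge0$ be the largest integer with $a\lambda^L\le p$.

Suppose first that $m\le L$, and allow any value of $t_0$. The numbers $W_l=a(\lambda^{m+1-l}-1)/(p-a)$ satisfy $1\ge W_1\ge\dots\ge W_{m+1}=0$. Thus

$$B_0+\sum_{l=1}^mW_l(B_l-B_{l-1})$$

is a convex combination of the $B_l$. Because $B_l-B_{l-1}=k(t_l/\lambda-t_{l-1})$, the coefficient of $t_l$ in it is $-a+kW_l/\lambda-kW_{l+1}=0$ for $l\ge1$. We may therefore evaluate it at $t_l=\lambda^lt_0$, which gives

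$$\min_lB_l\le kt_0+\sum_{i=1}^m(1-a\lambda^it_0). \tag{12}$$

At $t_0=1/2$ this is at most $\kappa$.

If $m>L$, put $s=m-L$ and apply (12) to $t_s,\dots,t_m$. After dropping the terms $1-pt_i$ with $i<s$, we get

$$\min_{l\ge s}B_l\le1-pt_s+kt_s+\sum_{i=1}^L(1-a\lambda^it_s).$$

The right hand side decreases in $t_s$, since

$$a\sum_{i=1}^L\lambda^i=\frac{k(a\lambda^L-a)}{p-a}>\frac{k(p/\lambda-a)}{p-a}=k-p .$$

Its value at $t_s=1/2$ is at most $1-p/2+\kappa\le\kappa$, which proves the lemma.

**Proof of Theorem 1:** Put $\nu=nNb$, $\rho_0=\nu^{-1/2}$ and $\delta=1$, so that $nb\rho_0^p\le1$. Multiply (10) over the $n$ observations and expand. At most $(nN)^m/m!$ terms have exactly $m$ factors of the type $d$. Consider one of them, with levels $j_1\le\dots\le j_m$. Put $j_0=0$, and define $t_i$ by $\rho_{j_i}=\nu^{-t_i}$.

We bound the integral of the maximum of this term over a cell. By Lemma 1 the factors $g_\theta$ contribute at most $c$. Choose $l\in\{0,\dots,m\}$. The first $l$ factors $d$ depend on $\theta$ only through $\theta_{j_l}$, and we replace the maximum of their product by the sum over the $2^{kj_l}$ values. Each remaining factor is maximized separately. Using (11) and summing over the cells, we get the bound

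$$c\rho_{j_l}^{-k}\prod_{i=1}^l b\rho_{j_i}^p\prod_{i=l+1}^m b\rho_{j_i}^a=c\,(nN)^{-m}\nu^{B_l}.$$

By Lemma 2 we can choose $l$ with $B_l\le\kappa$. Hence $C_n(\Gamma)\le c\nu^\kappa\sum_m1/m!$. Since $\ln\nu=\ln n+O(\ln\ln n)$, the theorem follows from (9).

Above the threshold (5) the peaks are negligible, and the upper bound becomes exact.

**Theorem 2** *Assume (A). Let $I(\theta)$ be continuous and nonsingular, and let distinct points of $\Omega$ define distinct distributions. Then (2) holds if $p>k$. It also holds if (B) is satisfied and $p>p^*$.*

We prove this in Appendix A. At $p=p^*$ Theorem 1 still gives the coefficient $k/2$, but we do not decide whether (2) holds there.

## 3 Matching Lower Bound

In the classes of this section an observation is a Gaussian measurement of $\theta$, accompanied on rare occasions by a sharp measurement of $\theta$ modulo a short period. Let $\varphi$ be the standard normal density on $R^k$. Let

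$$\psi_\beta(w)\propto\exp\{\beta(\cos w_1+\dots+\cos w_k)\}$$

be the von Mises density with respect to the uniform probability on the torus $(R/2\pi Z)^k$. For $w\in[-\pi,\pi]^k$ and $\beta\ge4$, the inequalities $2z^2/\pi^2\le1-\cos z\le z^2/2$ give

$$c^{-1}\beta^{k/2}e^{-\beta|w|^2/2}\le\psi_\beta(w)\le c\,\beta^{k/2}e^{-2\beta|w|^2/\pi^2}, \tag{13}$$

where $c$ depends only on $k$.

For each $j$ in a set of positive integers choose a frequency $\omega_j\ge1$, a concentration $\beta_j\ge4$, and a probability $\mu_j>0$. Define the resolution $r_j=1/(\omega_j\sqrt{\beta_j})$, and require

$$\sum_{j\ge1}\mu_jr_j^{-p}\le\frac12 . \tag{14}$$

Add the index $j=0$, with $\beta_0=\omega_0=0$ and $\mu_0=1-\sum_{j\ge1}\mu_j$. An observation is a triple $x=(y,j,w)$ with the density

$$f(x;\theta)=\varphi(y-\theta)\,\mu_j\,\psi_{\beta_j}(w-\omega_j\theta). \tag{15}$$

We take $\Omega=[0,1]^k$ and $U=(-1,2)^k$.

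Every such class is identifiable, and its densities are positive and real analytic in $\theta$. By (13) the score of the last factor, given $j\ge1$, has $p$th moment at most $cr_j^{-p}$. Hence (14) implies (A). The Hessian of $\ln f$ is diagonal, with the entries $-1-\beta_j\omega_j^2\cos(w_s-\omega_j\theta_s)$, where $s$ indexes the coordinates. The law of $j$ does not depend on $\theta$, and $E\beta_j\omega_j^2\le1/2$. It follows that $I(\theta)$ is a constant multiple of the identity matrix, the constant lying between $1$ and $3/2$.

By the law of large numbers, with probability tending to one all diagonal entries of the Hessian of $n^{-1}\ln f(X^n;\cdot)$ are below $-1/4$ throughout $R^k$. The maximizer $\hat\theta$ is then unique and within $O_P(n^{-1/2})$ of $\theta$. As the Hessian is continuous and dominated by an integrable variable, Taylor's expansion of the likelihood equation gives

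$$\sqrt n(\hat\theta-\theta)\Rightarrow N(0,I^{-1}).$$

By translation invariance this holds uniformly on compact subsets of the interior of $\Omega$.

**Lemma 3** *There is a constant $c_k$, depending only on $k$, with the following property. Let $n\ge c_k$ and $J\le n/2$. Let the indices $j_1,\dots,j_J\ge1$ satisfy $\omega_{j_1}\ge\sqrt n$ and $\omega_{j_{i+1}}\ge1/r_{j_i}$. Then the class (15) has*

$$C_n\ge\frac{n^{k/2}}{c_k}\prod_{i=1}^J\frac{n\mu_{j_i}\beta_{j_i}^{k/2}}{c_k}. \tag{16}$$

**Proof:** The chosen frequencies at least double at each step, so the indices are distinct. Restrict the integral (1) to the sequences in which each chosen index occurs exactly once, and in which the average $\bar y$ lies in $[1/4,3/4]^k$. The positions of the $J$ special observations can be selected in at least $(n/2)^J$ ways, and these give disjoint sets of sequences.

Let $w^{(i)}$ be the torus component of the observation with index $j_i$. Start from $\theta^{(0)}=\bar y$. Successively choose $\theta^{(i)}$, within $\pi/\omega_{j_i}$ of $\theta^{(i-1)}$ in each coordinate, so that $\omega_{j_i}\theta^{(i)}=w^{(i)}$ modulo $2\pi$. In each coordinate the final point $\theta=\theta^{(J)}$ is within $2\pi/\sqrt n$ of $\bar y$ and within $2\pi r_{j_i}$ of $\theta^{(i)}$. It lies in $\Omega$, and we bound the supremum in (1) from below by the value at this point.

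By (13), the $i$th special von Mises factor is at least $\beta_{j_i}^{k/2}/c$. The Gaussian factors satisfy

$$\prod_t\varphi(y_t-\theta)\ge e^{-2\pi^2k}\prod_t\varphi(y_t-\bar y),$$

and the last product has the integral $2^{-k}(n/2\pi)^{k/2}$ over the region considered. Finally, $\theta$ does not depend on the components $(j,w)$ of the other observations, which therefore integrate to $(1-\sum_i\mu_{j_i})^{n-J}$. This is at least $1/2$, because $r_{j_i}\le n^{-1/2}$ and (14) give $\sum_i\mu_{j_i}\le1/(2n)$. Multiplying the bounds proves (16).

**Theorem 3** *Let $k\ge3$, $0<a<2$ and $2\le p<p^*$. There is a class of the form (15) which satisfies (A) and (B), and for which*

$$\ln C_n=\kappa\ln n+O(\ln\ln n).$$

**Proof:** Here $\lambda>1$. For all $j$ large enough to make $\beta_j\ge4$, put

$$\omega_j=2^j,\qquad\beta_j=4^{(\lambda-1)j},\qquad r_j=2^{-\lambda j},\qquad\mu_j=\frac{r_j^p}{4j^2}.$$

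Then (14) holds. Since $k(\lambda-1)/\lambda=p-a$, we have

$$\mu_j\beta_j^{k/2}=\frac{r_j^a}{4j^2}. \tag{17}$$

By (13), the derivatives of (15) of orders $s=0,1,2$ are bounded on $U$ by $h(y)\mu_j\beta_j^{k/2}r_j^{-s}$, where $h$ is a fixed integrable function. Considering the cases $|\theta-\theta'|\le r_j$ and $|\theta-\theta'|>r_j$ separately, we get (B) with $H(x)=ch(y)/j^2$ for $j\ge1$. For $j=0$ only the Gaussian factor varies. Thus $H$ is integrable, and Theorem 1 gives the upper bound.

For the lower bound let $J$ be the number of positive terms in the series (4). Take $j_1=\lceil\frac12\log_2n\rceil$ and $j_{i+1}=\lceil\lambda j_i\rceil$. Lemma 3 applies, with $j_i=O(\ln n)$ and $r_{j_i}\ge n^{-\lambda^i/2}/c$. By (17) it yields $C_n\ge n^\kappa(\ln n)^{-2J}/c$, as required.

When $p\ge p^*$ the value $\kappa=k/2$ is attained by the Gaussian location class. Hence $\kappa$ is the largest possible coefficient in every case.

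Suppose next that (B) is replaced by the mere existence of the *NML* distribution, $C_1<\infty$. By dominated convergence $\Omega$ can then be covered by finitely many sets $B$ with $C_1(B)\le1+\epsilon$. Since $C_n(B)\le C_1(B)^n$, this gives $\ln C_n=o(n)$. For $p<k$ nothing more can be said.

**Theorem 4** *Let $2\le p<k$ and $\epsilon_n\to0$. There is a class of the form (15), satisfying (A) and $C_1<\infty$, such that $\ln C_n\ge n/\ln^2n$ for all large $n$ and $\ln C_n\ge\epsilon_nn$ for infinitely many $n$.*

**Proof:** Let $z_1,z_2,\dots$ be positive and summable. Put $\omega_1=1$ and $\omega_{j+1}=1/r_j$. At each step choose $\beta_j\ge4$ so large that $\mu_j=z_j\beta_j^{-k/2}$ satisfies

$$\mu_jr_j^{-p}=z_j\omega_j^p\beta_j^{(p-k)/2}\le2^{-j-1}.$$

Then (14) holds, and (13) gives $C_1\le c(1+\sum_jz_j)$.

Put $K=ec_k$. There are $o(n)$ indices with $z_j\ge K/n$. Since $\omega_j\ge2^{j-1}$, all but at most $1+\frac12\log_2n$ of them have $\omega_j\ge\sqrt n$. Apply Lemma 3 to these. Each factor of the product in (16) is at least $e$, and $\frac k2\ln n$ exceeds the number of omitted indices by an amount tending to infinity. Hence for large $n$

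$$\ln C_n\ge\#\{j:z_j\ge K/n\}.$$

Now include among the $z_j$ the numbers $2K/(i\ln^2(i+1))$, $i\ge1$. Also choose increasing $n_i\ge2^i$ with $\epsilon_{n_i}\le2^{-i}$, and include $\lceil2^{-i}n_i\rceil$ copies of $K/n_i$ for each $i$. Both collections are summable, and they give the two claims, respectively.

**Discussion.** For $k\ge2$ the condition $p>k$ in Theorem 2 cannot be relaxed even to $p=k$. The Sobolev space $W^{1,k}$ does not embed in $L^\infty$, so there are smooth positive functions $\chi_j$ on the torus with maximum one and $\int(\chi_j^k+|\nabla\chi_j|^k)\le2^{-j-1}$. For $j\ge1$ use $\chi_j(w-2\pi\theta)^k$ in place of the last two factors of (15), and give the remaining probability to $j=0$. Then (A) holds with $p=k$, while $C_1=\infty$.

In [10] the normalizer is written as an integral over the sequences whose ML estimate falls in $\Omega$. Our lower bounds remain valid if this is read as the estimate over all of $R^k$. Indeed, that estimate and $\bar y$ are both translation equivariant, and the maximized likelihood is invariant. The integral over $\{\hat\theta\in\Omega\}$ therefore equals the integral over $\{\bar y\in\Omega\}$, which the proof of Lemma 3 bounds from below.

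## 4 Strong Optimality and Information

Theorem 3 of [10] concerns data generating distributions supported on the sets $\{x^n:\hat\theta(x^n)=\theta\}$. It states that under them the mean regret of any code exceeds $(1-\epsilon)\ln C_n$, except for $\theta$ in a set of vanishing volume. It assumes that $C_n\to\infty$ and that the density of $\hat\theta$ under $\theta$, evaluated at $\theta$, varies over $\Omega$ by a bounded factor. The next theorem shows that the latter assumption cannot be replaced by the central limit theorem and bounds on the Fisher information.

**Theorem 5** *Take a class from Theorem 3 or 4 above, and any closed cube $\Omega'$ disjoint from $[0,1]^k$. The class can be extended to $[0,1]^k\cup\Omega'$ so that the eigenvalues of $I(\theta)$ lie in $[1,3/2]$ and the ML estimate satisfies the central limit theorem at every interior point, while some code $q$ has*

$$\ln\frac{f(x^n;\hat\theta(x^n))}{q(x^n)}\le\frac k2\ln n+O(1)\qquad\text{whenever }\hat\theta(x^n)\in\Omega'. \tag{18}$$

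**Proof:** For $\theta\in\Omega'$ put $f(x;\theta)=\varphi(y-\theta)\mu_j$. The extended class is identifiable. On its compact parameter set $|\ln(f(x;\theta)/\mu_j)|\le c(1+|y|^2+\beta_j)$, and this bound has a finite mean under each model by (14). The uniform law of large numbers therefore makes $\hat\theta$ consistent, and the central limit theorem follows from that for each cube separately.

Let $q$ be the *NML* density for $\Omega'$ alone. Its normalizer is that of a Gaussian location class, $(1+s\sqrt{n/2\pi})^k$, where $s$ is the side of $\Omega'$. This proves (18).

Extending the class can only increase $C_n$. Thus $q$ improves on the *NML* code by at least a constant factor for every sequence whose estimate lies in $\Omega'$, and $\Omega'$ may fill as large a share of the parameter set as we please. For the classes of Theorem 4 the ratio of the two regrets tends to zero.

Finally, consider the interpretation of $\ln C_n$ as useful information. For any class (15), the bound on the Hessian gives $D(f_\theta\|f_{\theta'})\le\frac34|\theta-\theta'|^2$. The uniform mixture over a grid of spacing $n^{-1/2}$ therefore has mean redundancy at most $\frac k2\ln n+O(1)$ under every model. By Fano's inequality, if $M_n$ models can be told apart with an error probability tending to zero, then

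$$\ln M_n\le\Big(\frac k2+o(1)\Big)\ln n .$$

The rest of $\ln C_n$ is the cost of fitting the fine digits of $\theta$ to rare observations. In the extremal Lipschitz classes its share tends to $1-1/(2\ln2)$, or about 28 per cent, as $k$ grows. In the classes of Theorem 4 it is asymptotically all of $\ln C_n$.

### Appendix A.

Proof of Theorem 2. Fix $0<\delta\le1$ and put $\rho_0=\delta/\sqrt n$. Let $G$ be the set of corners $\theta_0$ of the cells, and let $G'=G\cap\Omega$. Then $|G|\le c\delta^{-k}n^{k/2}$. Since the boundary of $\Omega$ has volume zero,

$$0\le C_n(G)-C_n(G')\le|G\setminus G'|=o(n^{k/2}). \tag{19}$$

We first evaluate $C_n(G')$. If $\tilde\theta$ maximizes the likelihood over $G'$, with a fixed rule for ties, then

$$C_n(G')=\sum_{\theta\in G'}P_\theta\{\tilde\theta=\theta\}. \tag{20}$$

We use two standard facts, [1, Propositions 2.1.1 and 2.1.2], which hold for continuously differentiable densities with continuous nonsingular Fisher information. First, $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable as a map into $L^2$. Second, the class is locally asymptotically normal, uniformly on compact sets. In particular, if $\theta^{(n)}\to\theta$, then under $\theta^{(n)}$

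$$\ln\frac{f(X^n;\theta^{(n)}+v/\sqrt n)}{f(X^n;\theta^{(n)})}\Rightarrow v'I(\theta)Z-\tfrac12v'I(\theta)v,\qquad Z\sim N(0,I(\theta)^{-1}), \tag{21}$$

jointly for any finite set of vectors $v$.

The first fact, together with nonsingularity, identifiability and compactness, gives $\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2\ge|\theta-\theta'|/c$ on $\Omega$. Hence

$$P_\theta\{f(X^n;\theta')\ge f(X^n;\theta)\}\le\Big(\int\sqrt{f_\theta f_{\theta'}}\,dx\Big)^n\le e^{-n|\theta-\theta'|^2/c}. \tag{22}$$

Let $\theta$ be an interior point of $\Omega$, and apply (21) at its rounded value $\theta_0$ with $v\in\delta Z^k$. By (22), the competitors with $|v|>R$ have a total probability of winning which tends to zero as $R\to\infty$, uniformly in $n$. Therefore $P_{\theta_0}\{\tilde\theta=\theta_0\}\to P\{Z\in\delta V_\theta\}$, where $V_\theta$ is the Voronoi cell of the origin in the integer lattice for the metric $I(\theta)$. Bounded convergence in (20) gives

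$$n^{-k/2}C_n(G')\to\Lambda(\delta)=\int_\Omega\delta^{-k}P\{Z\in\delta V_\theta\}\,d\theta .$$

The sets $V_\theta$ have volume one and uniformly bounded diameters. Consequently

$$\lim_{\delta\to0}\Lambda(\delta)=\Lambda=(2\pi)^{-k/2}\int_\Omega\sqrt{|I(\theta)|}\,d\theta .$$

Since $C_n\ge C_n(G')$, we have $\liminf n^{-k/2}C_n\ge\Lambda$. It remains to prove the corresponding upper bound.

Suppose first that $p>k$, and put $F(\theta)=f(x^n;\theta)^{1/p}$. Morrey's inequality on a cell $Q$ states that

$$\sup_{\theta\in Q}|F(\theta)-F(\theta_0)|^p\le c\rho_0^{p-k}\int_Q|\nabla F|^pd\theta .$$

The scores of the observations are independent and centered, so that (A) and the Marcinkiewicz-Zygmund inequality give $\int|\nabla F|^pdx^n\le cn^{p/2}$. Sum over the cells, integrate over $x^n$, and apply Minkowski's inequality. The result is

$$C_n^{1/p}\le C_n(G)^{1/p}+\big(c\delta^{p-k}n^{k/2}\big)^{1/p}.$$

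Using (19), and letting first $n\to\infty$ and then $\delta\to0$, we get $\limsup n^{-k/2}C_n\le\Lambda$.

Suppose next that (B) holds and $p^*<p\le k$. Then $p>2$ and $a\lambda>2$. In particular $nb\rho_0^p=o(1)$. For a cell $Q$, the first two bounds in (11) give

$$\int\max_{\theta\in Q\cap\Gamma}\sum_{j=1}^Nd_{j,\theta}\,dx\le b\sum_{j=1}^N\min\{\rho_0^k\rho_j^{p-k},\ \rho_j^a\}\le Nb\rho_0^{a\lambda}=o(1/n).$$

Here we bounded the minimum by the geometric mean with the weights $a/(k-p+a)$ and $(k-p)/(k-p+a)$.

Expand the product of the bounds (10) again. By Lemma 1, the maxima over $Q\cap\Gamma$ of all the terms that contain a factor $d$ have a total integral of at most $c[(1+o(1/n))^n-1]=o(1)$, uniformly in $Q$. The remaining term is at most $f(x^n;\theta_0)e^{S+o(1)}$, and

$$e^S\le e^{\sqrt\delta}\big(1+e^{(S-\sqrt\delta)/\delta}\big).$$

We maximize the first part of this bound over the cells, and we sum the second part, using $E_{\theta_0}e^{S/\delta}\le c$. This yields

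$$C_n(\Gamma)\le(1+o(1))\,e^{\sqrt\delta}\Big[C_n(G)+|G|\big(ce^{-1/\sqrt\delta}+o(1)\big)\Big].$$

By (9) and (19),

$$\limsup_{n\to\infty}n^{-k/2}C_n\le e^{\sqrt\delta}\big[\Lambda(\delta)+c\delta^{-k}e^{-1/\sqrt\delta}\big].$$

The right hand side tends to $\Lambda$ as $\delta\to0$. Thus $n^{-k/2}C_n\to\Lambda$ in both cases, which is (2).
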